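# The Cost of Recycles: Network Coding Sets the Minimax Exponent of Robust Optimization over Lipschitz Function Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Grey-box optimizers represent a process as a directed graph of known and unknown functions in order to save simulations. We ask how many simulations are necessary when the graph has recycle loops. We study max-min design on an arbitrary directed graph, assuming that nodes can be queried at arbitrary inputs and that the worst-case objective is stable under small violations of the node equations.

For Lipschitz nodes, accuracy $\varepsilon$ and noise level $\sigma$, the minimax number of evaluations is $\varepsilon^{-\kappa}(1+\sigma^2/\varepsilon^2)$, where $\kappa$ is a network coding capacity of the graph. The upper bound loses a logarithmic factor, and the lower bound loses an amount in the exponent that vanishes as the Lipschitz constant grows. The exponent can be fractional and, by a recent theorem on index coding, comparing it with an integer is undecidable. On graphs with paired variables and one shared uncertain parameter, the lower bound holds even for networks with a unique, globally attracting steady state. For nodes of Hölder smoothness $s>1$, the exponent becomes $d_s/s$, where $d_s$ is within $O(1/s)$ of the linear coding capacity of the graph over the reals.

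## 1. Introduction

A robust design must perform well for every admissible value of the uncertain parameters. When performance is computed by a simulator, the main cost of finding one is the number of simulator calls. For a single black box, this cost is well understood. Confidence-bound methods come with guarantees [2], and upper and lower bounds agree up to logarithmic factors for standard kernels [3, 4]. At any finite smoothness, the cost grows exponentially with the input dimension.

Function networks [5] are meant to reduce this cost by modeling each component separately. For acyclic graphs, regret has been bounded through the information gains of the nodes [6, 7], and Li and Scarlett [8] proved lower bounds for chains and layered networks. Process flowsheets, however, contain recycles. The BONSAI framework of Kudva and Paulson [1] therefore poses max-min design on general directed graphs and evaluates nodes at trial states without first converging the loops. Its analysis covers the nominal problem under a small-gain condition. It leaves open both the robust problem and loops that amplify errors, and it has no lower bound.

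These results do not say how much a given flowsheet helps. In particular, they do not identify the quantity that replaces the input dimension when the graph has cycles.

In this work, we show that this quantity comes from information theory. Riis [9] defined the *guessing number* of a directed graph as the logarithm of the largest number of fixed points of a finite-alphabet network on that graph. It encodes network coding problems [9, 10], and Shannon's inequalities do not suffice to compute it [11]. Its linear counterpart is the number of vertices minus the *minrank* [12]. Our two capacities are versions of these invariants that count only what a black box can see. For real-valued networks, the closest work we know bounds the dimension of equilibrium sets through induced subgraphs [13]. Table 1 compares the available guarantees.

Our main contributions are:

1. For Lipschitz nodes and a stable objective, we determine the minimax exponent, taken over all Lipschitz constants, on every directed graph. It is the coding capacity $\kappa$ (Theorem 1).
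2. For smooth nodes, we show that the effective dimension tends to the real linear capacity $\lambda$ as smoothness grows. We also give conditions under which the two are equal (Theorem 2).
3. For flowsheets with paired variables and a shared uncertain parameter, we show that requiring a unique, globally attracting steady state does not lower the Lipschitz exponent (Theorem 3).
4. We bound the effective dimension by packing and tear numbers (Corollary 1). Using a theorem of Chen [14], we show that no algorithm can compare the Lipschitz exponent with a given integer (Corollary 2).

Section 2 defines the problem. Section 3 presents the capacities, the algorithm and the results. Section 4 works through two examples, and Section 5 concludes. The appendices contain the proofs.

**Table 1.** Guarantees for robust and structured optimization. The earlier works use kernel-based models, whereas we use Hölder classes.

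| Analysis | Graphs | Max-min | Lower bound | Complexity measure |
|---|---|---|---|---|
| [3, 4] | One black box | Yes | Yes | Input dimension |
| [6, 7] | Acyclic | No | No | Node information gains |
| [8] | Chains, layers | No | Yes | Layer dimensions |
| [1] | Cyclic, small gain | No | No | Node information gains |
| This work | All directed graphs | Yes | Yes | Coding capacity |

## 2. Problem Description

A *flowsheet* $\mathcal F$ has a set $V$ of $n$ scalar variables. These are $n_x\ge1$ design inputs, $n_w\ge0$ uncertain inputs, and the outputs of $K$ nodes. Node $k$ reads a set of parents $P_k\subseteq V\setminus\{k\}$, and we draw an edge from each parent to $k$. The nodes in a nonempty set $B$ are black boxes, and the others are white boxes.

A *network* assigns a function $f_k:[0,1]^{P_k}\to[0,1]$ to each node. We write states as $v=(x,w,H)\in[0,1]^V$, coordinate projections as $v_P=\pi_Pv$, and the maximum norm as $\|\cdot\|$. The residual and the sets of approximate steady states are

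$$\rho(v)=\max_k|v_k-f_k(v_{P_k})|,\qquad S_\eta=\{v\in[0,1]^V:\rho(v)\le\eta\}.$$

An *instance* consists of a network, nonempty compact sets $\mathcal X\subseteq[0,1]^{n_x}$ and $\mathcal W\subseteq[0,1]^{n_w}$, and a 1-Lipschitz objective $\varphi:[0,1]^V\to\mathbb R$. The objective plays the role of a final white-box aggregator. Define

$$G_\eta(x)=\min\{\varphi(x,w,H):w\in\mathcal W,\ (x,w,H)\in S_\eta\},\qquad G=G_0.$$

The minimum is over a nonempty set by Brouwer's theorem. Our goal is to maximize $G$ over $\mathcal X$. When steady states are unique, this is the max-min problem of [1]. Otherwise a design is judged by its worst steady state, as in the acquisition step of BONSAI.

Fix $s\ge1$ and $L\ge1$, and let $\ell=\lceil s\rceil-1$. We make two assumptions.

**(A1) Node regularity.** Each $f_k$ is $L$-Lipschitz. If $s>1$, its partial derivatives of orders $1,\dots,\ell$ are bounded by $L$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $L$.

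**(A2) Stable objective.** $G_\eta(x)\ge G(x)-L\eta$ for all $x\in\mathcal X$ and $\eta\ge0$.

For a suitable constant, (A2) holds for acyclic networks and for uniform contractions, because $H$ is then within $O(\rho(v))$ of the steady state. However, (A2) requires neither contraction nor uniqueness.

The optimizer knows everything except the black-box functions. In one *evaluation*, it chooses any $v\in[0,1]^V$ and observes $f_k(v_{P_k})$ for every $k\in B$, with independent $\mathcal N(0,\sigma^2)$ errors. We allow $\sigma=0$.

Let $T_s(\varepsilon,L)$ be the least positive number of evaluations with which some adaptive, possibly randomized, algorithm returns $\hat x\in\mathcal X$ satisfying

$$\mathbb P\Big\{G(\hat x)\ge\sup_{\mathcal X}G-\varepsilon\Big\}\ge\tfrac34$$

on every instance obeying (A1) and (A2). The worst case is over all parts of the instance, including the known ones. For fixed $\sigma$, the *effective dimension* of the flowsheet is

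$$d_s=\sup_{L\ge1}\ \limsup_{\varepsilon\to0}\ \frac{s\,\log\big[T_s(\varepsilon,L)/(1+\sigma^2/\varepsilon^2)\big]}{\log(1/\varepsilon)}.$$

With this normalization, a single black box with $d$ inputs has effective dimension $d$.

## 3. The Proposed Coding Framework

### 3.1 Capacities of a flowsheet

Call a nonempty set $\mathcal C$ of vectors indexed by $V$ a *code* if, for every node $k$, any two members that agree on $P_k$ also agree at $k$. Equivalently, $\mathcal C$ is a set of steady states of some network with arbitrary node functions. For $P\subseteq V$, let

$$\kappa(P)=\sup\{\log_q|\pi_P\mathcal C|:\ q\ge2,\ \mathcal C\subseteq\{0,\dots,q-1\}^V\text{ is a code}\},$$

$$\lambda(P)=\max\{\dim\pi_P\mathcal U:\ \mathcal U\subseteq\mathbb R^V\text{ is a linear subspace and a code}\}.$$

Let $\bar P$ consist of $P$ and all its ancestors. The capacities of the flowsheet are

$$\kappa=\max_{k\in B}\kappa(P_k),\qquad\lambda=\max_{k\in B}\lambda(P_k),\qquad\bar\lambda=\max_{k\in B}\lambda(\bar P_k).$$

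Two simpler quantities are often enough in practice. A *feed* of $P$ is either a path from an input to $P$, or a cycle together with a path from that cycle to $P$. Paths and cycles are directed, and paths may have length zero. Let $\nu(P)$ be the largest number of vertex-disjoint feeds. Let $\tau(P)$ be the least size of a set of variables meeting every feed. The *packing number* $\nu$ and the *tear number* $\tau$ are the maxima of $\nu(P_k)$ and $\tau(P_k)$ over $k\in B$.

### 3.2 Overview of the algorithm

The upper bounds use successive elimination. A black box is learned to higher accuracy only at inputs that could still belong to a steady state. The constants $C_1,C_2$ below depend only on $n$, $s$ and $L$.

**Algorithm 1.** Set $\mathcal A_0=[0,1]^V$, $\eta_j=2^{-j}$ and $j_*=\lceil\log_2((3L+1)/\varepsilon)\rceil$. For $j=1,\dots,j_*$:

1. For each $k\in B$, partition $[0,1]^{P_k}$ into cubes of side $1/\lceil C_1\eta_j^{-1/s}\rceil$.
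2. In each cube that meets $\pi_{P_k}\mathcal A_{j-1}$, take a regular grid with $\ell+1$ points per axis. Evaluate $f_k$ at each grid point $\lceil1+C_2\sigma^2\eta_j^{-2}\log(1/\varepsilon)\rceil$ times.
3. On each such cube, let $\hat f_k$ be the tensor-product polynomial interpolant of the averages. For white boxes, let $\hat f_k=f_k$.
4. Set $\mathcal A_j=\{v\in\mathcal A_{j-1}:|v_k-\hat f_k(v_{P_k})|\le2\eta_j\text{ for all nodes }k\}$.

Return a design that maximizes, to within $\eta_{j_*}$, the function

$$\hat G(x)=\inf\{\varphi(x,w,H):w\in\mathcal W,\ (x,w,H)\in\mathcal A_{j_*}\}.$$

The algorithm does not use the value of any capacity. We count evaluations only and make no claim about running time.

### 3.3 Sample complexity analysis

All results hold for every fixed $\sigma\ge0$ and concern instances satisfying (A1) and (A2).

**Theorem 1 (Lipschitz networks).** *Every flowsheet has $d_1=\kappa$. More precisely:*

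*(i) For every $L\ge1$ there is $C$ such that, for $0<\varepsilon\le1/2$,*
$$T_1(\varepsilon,L)\le C\varepsilon^{-\kappa}(1+\sigma^2/\varepsilon^2)\log^2(1/\varepsilon).$$

*(ii) For every $\kappa'<\kappa$ there are $L\ge1$ and $c>0$ such that, for all sufficiently small $\varepsilon$,*
$$T_1(\varepsilon,L)\ge c\,\varepsilon^{-\kappa'}(1+\sigma^2/\varepsilon^2).$$

The proof passes between networks and codes in both directions. Rounding the approximate steady states of a Lipschitz network gives a bounded number of codes. Applying a code digit by digit gives a Lipschitz network. Smooth nodes are nearly linear at small scales, and this changes the answer.

**Theorem 2 (Smooth networks).** *For every flowsheet there is $b<\infty$ such that, for all $s>1$,*
$$\lambda\le d_s\le\min\{\kappa,\ \bar\lambda,\ \lambda+b/s\}.$$
*In particular, $d_s\to\lambda$ as $s\to\infty$. If $\lambda=\kappa$ or $\lambda=\bar\lambda$, then $d_s=\lambda$ for every $s>1$.*

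The hard networks in these two theorems can have many steady states, whereas [1] assumes exactly one. Our next result shows that uniqueness does not remove the coding phenomenon.

Given $\mathcal F$, form $\mathcal F^+$ by replacing each variable with a pair of variables of the same type. Both members of node pair $k$ read all the pairs in $P_k$. Then add one uncertain parameter $\omega$ that every node reads. One can think of two-component streams and an ambient temperature.

**Theorem 3 (Unique steady states).** *For every flowsheet, $\kappa(\mathcal F^+)=2\kappa(\mathcal F)+1$. Theorem 1 for $\mathcal F^+$ remains true if we admit only networks that have exactly one steady state for every $(x,w)$, to which successive substitution converges from every starting point.*

**Corollary 1 (Packing and tearing).** *For every flowsheet and every $s\ge1$, we have $\nu\le d_s\le\tau$. Both inequalities are equalities on acyclic graphs.*

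**Corollary 2 (Undecidability).** *No algorithm decides, given a flowsheet and an integer $t$, whether $d_1>t$. This remains true when $d_1$ is defined using only the networks admitted in Theorem 3.*

**Remark 1.** Without (A2), Algorithm 1 obeys the same evaluation bounds and returns, with probability at least $3/4$, a design with $G(\hat x)\ge\sup_{\mathcal X}G_\varepsilon-\varepsilon$. It therefore competes with the best design that tolerates model errors of size $\varepsilon$.

**Remark 2.** The lower bounds use a finite design set, an objective and white boxes that are chosen for the given $\varepsilon$. In Theorem 3, the convergence rate of successive substitution also depends on $\varepsilon$. The constant $L$ does not.

## 4. Case Studies

### 4.1 Parallel recycles

Let a scalar design variable feed $r$ separate loops $a_i\to b_i\to a_i$ at the nodes $a_i$. Let the only black box read $b_1,\dots,b_r$. The loops are $r$ disjoint feeds, and the variables $b_i$ meet every feed. Corollary 1 gives $d_s=r$ for all $s\ge1$.

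If the recycle edges $b_i\to a_i$ are deleted, the design variable meets every feed and $d_s=1$. The recycles thus raise the effective dimension from $1$ to $r$, although the design space and the parents of the black box are unchanged.

### 4.2 A ring of five units

Let five white boxes form a ring in which each reads its two neighbors. One black box reads all five, and the design enters only the objective. Here $\nu=2$ and $\tau=3$.

The capacity $\kappa$ is the guessing number of the pentagon, which is $5/2$ [16]. An optimal code puts an independent symbol on each edge of the ring and lets each node store its two incident symbols. We also have $\bar\lambda=\lambda$, and this integer lies between $2$ and $5/2$ (see Appendix C). Hence

$$d_1=\tfrac52,\qquad d_s=2\quad\text{for every }s>1.$$

The effective dimension can therefore be fractional, smaller than the tear number, and discontinuous in the smoothness. The corresponding flowsheet $\mathcal F^+$ has only three inputs, yet it has $d_1=6$ even with unique steady states.

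## 5. Conclusion

For Lipschitz function networks with a stable objective, the minimax exponent of robust design is a network coding capacity. As the nodes become smoother, the effective dimension approaches the real linear capacity. One elimination algorithm achieves all our upper bounds without computing either quantity.

Three questions remain open. We have not determined $d_s$ at finite $s>1$ when the bounds of Theorem 2 differ. We have not determined the exponent for each fixed Lipschitz constant, only its supremum. Finally, our lower bounds concern the worst case and do not bound the Bayesian regret under a Gaussian process prior.

## Appendix A. Sample Complexity on General Graphs

### A.1 Notation

Let $N(Y,\delta)$ be the least number of axis-parallel cubes of side $\delta$ that cover $Y$. Throughout, $0<\delta\le1$. Unless stated otherwise, positive constants $C,c$ depend only on the flowsheet, $s$ and $L$. They may change from line to line.

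For a real array $A=(A_{kp})_{p\in P_k}$, define the matrix $J(A)$, with one row per node, by

$$(J(A)u)_k=u_k-\sum_{p\in P_k}A_{kp}u_p.$$

Its kernel is a linear code. When $A$ collects the node gradients, $J(A)$ is the Jacobian of the vector of residuals.

We use two elementary facts about codes. A nonempty subset of a code is a code. Also, the $t$-fold Cartesian power of a code over $q$ symbols is a code over $q^t$ symbols.

### A.2 Supporting lemmas for the upper bounds

We first reduce optimization to a covering estimate.

**Lemma 1 (Elimination).** *Let $d\ge0$. Suppose that every network satisfying (A1) obeys $N(\pi_{P_k}S_{\delta^s},\delta)\le C\delta^{-d}$ for all $k\in B$ and all $\delta$. Then, for $\varepsilon\le1/2$,*
$$T_s(\varepsilon,L)=O\big(\varepsilon^{-d/s}(1+\sigma^2/\varepsilon^2)\log^2(1/\varepsilon)\big).$$

*Proof.* The interpolation in Algorithm 1 reproduces polynomials of degree $\ell$, and its operator norm does not depend on the size of the cube. By Taylor's theorem, its error on a cube of side $r$ is at most $C(r^s+e)$, where $e$ is the largest error of an average.

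The number of possible grid points over all phases is polynomial in $1/\varepsilon$. For large enough $C_1$ and $C_2$, a Gaussian tail bound and a union bound therefore give the following with probability at least $3/4$: in every phase $j$, all computed interpolants have error at most $\eta_j$.

On this event, induction from $\mathcal A_0=S_1$ yields
$$S_{\eta_j}\subseteq\mathcal A_j\subseteq S_{3\eta_j}.$$
Writing $\eta=\eta_{j_*}$, we get $G_{3\eta}\le\hat G\le G$. Hence
$$G(\hat x)\ge\sup_{\mathcal X}G_{3\eta}-\eta\ge\sup_{\mathcal X}G-(3L+1)\eta\ge\sup_{\mathcal X}G-\varepsilon.$$
The first inequality does not use (A2), which justifies Remark 1.

Since $\mathcal A_{j-1}\subseteq S_{6\eta_j}$, phase $j$ samples $O(\eta_j^{-d/s})$ cubes. Summing over the $O(\log(1/\varepsilon))$ phases gives the stated budget. Outside the event, we stop at that budget and allow any output. ∎

The next three lemmas supply the covering estimates.

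**Lemma 2 (Rounding).** *Under (A1), $N(\pi_PS_\delta,\delta)\le C\delta^{-\kappa(P)}$ for every $P\subseteq V$.*

*Proof.* Let $q=\lceil1/\delta\rceil+1\le3/\delta$. Split $[0,1]$ into $q$ equal intervals, and label each coordinate of each point of $S_\delta$ by the index of its interval. If $u,v\in S_\delta$ have the same labels on $P_k$, then
$$|u_k-v_k|\le L/q+2\delta\le(L+6)/q.$$
Their labels at $k$ thus differ by less than $D=\lceil L\rceil+8$.

Sort the label vectors into at most $D^K$ classes by the residues modulo $D$ of their node coordinates. Within a class, agreement on $P_k$ forces agreement at $k$, so each class is a code. At most $D^Kq^{\kappa(P)}$ label vectors therefore occur on $P$. ∎

**Lemma 3 (Linearization).** *Under (A1) with $s>1$, for every $P\subseteq V$ and $\zeta>0$ there is $C_\zeta$ such that $N(\pi_PS_{\delta^s},\delta)\le C_\zeta\delta^{-\lambda(\bar P)-\zeta}$.*

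*Proof.* The set $\bar P$ contains the parents of its members, so it carries a subnetwork. It suffices to cover the set $S\subseteq[0,1]^{\bar P}$ on which the residual of this subnetwork is at most $\delta^s$. Put $e=\lambda(\bar P)$, and let $J(A)$ refer to the subnetwork.

The kernel of $J(A)$, padded with zeros, is a linear code for $\mathcal F$. Thus $J(A)$ has rank at least $|\bar P|-e$ for every $A$. By compactness, its $|\bar P|-e$ largest singular values are bounded away from zero for $\|A\|\le L$. Consequently, for each such $A$ there is an $e$-dimensional subspace $E_A$ with
$$\operatorname{dist}(u,E_A)\le C\|J(A)u\|\quad\text{for all }u.$$

Let $v,v'\in S$ lie in a cube of side $r\le1$, and let $A$ collect the gradients at $v$. Taylor's theorem gives
$$\|J(A)(v'-v)\|\le2\delta^s+Cr^{\min(s,2)}.$$
Fix $\gamma\in(0,1)$. If $r^{\min(s,2)-1}\le\gamma$ and $\delta\le\gamma r$, the right side is at most $C\gamma r$. The part of $S$ in the cube then lies within $C\gamma r$ of $v+E_A$. It is covered by $C_0\gamma^{-e}$ cubes of side $\gamma r$, where $C_0\ge1$ does not depend on $\gamma$.

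Iterate this step from an initial scale depending on $\gamma$ until the side is below $\delta/\gamma$. This gives
$$N(S,\delta)\le C_\gamma\,\delta^{-e-\log C_0/\log(1/\gamma)}.$$
Taking $\gamma$ small proves the claim. ∎

Lemma 3 also counts directions that the black box cannot see. To remove them, we use Yomdin's method of piecewise polynomial approximation together with a covering estimate of Vitushkin's type [15].

**Lemma 4 (High smoothness).** *There is $b$, depending only on the flowsheet, such that (A1) implies $N(\pi_PS_{\delta^s},\delta)\le C\delta^{-\lambda(P)-b/s}$ for every $P\subseteq V$.*

*Proof.* We use three standard facts of real algebraic geometry [17].

- If real polynomials $p_i$ have no common real zero, then $\sum_ig_ip_i$ equals one plus a sum of squares, for some polynomials $g_i$.
- Semialgebraic families are closed under first-order definitions. The members of one family have a uniformly bounded number of connected components.
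- A semialgebraic function is $C^1$ on an open subset of full measure in its domain. Univariate functions from one semialgebraic family have a uniformly bounded number of $C^1$ monotone pieces.

*Step 1: an algebraic inequality.* Let $Q\subseteq P$ have size $\lambda(P)+1$. Consider matrices $U\in\mathbb R^{V\times Q}$ whose rows indexed by $Q$ form the identity. The polynomial system $J(A)U=0$ has no real solution $(A,U)$. Otherwise, the columns of $U$ would span a linear code whose projection on $P$ has dimension $\lambda(P)+1$. The first fact gives
$$1\le C(1+\|A\|+\|U\|)^\alpha\,\|J(A)U\| \tag{1}$$
for all such $A$ and $U$. There are finitely many pairs $(P,Q)$, so $\alpha\ge0$ can be chosen to depend only on the flowsheet.

Set $b=n^2(\alpha+1)$. If $s<n(\alpha+1)$, then $b/s>n$ and the lemma is trivial. Otherwise let $r=\delta^{n(\alpha+1)/s}\ge\delta$, and cover $[0,1]^V$ by $Cr^{-n}=C\delta^{-b/s}$ closed subcubes of side at most $r$.

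Fix one subcube $\Omega$. Replace each node function by its degree-$\ell$ Taylor polynomial at a point of $\Omega$, and let $R$ be the resulting vector of residuals. For $\eta=Cr^s$,
$$S_{\delta^s}\cap\Omega\subseteq Z:=\{v\in\Omega:\|R(v)\|\le\eta\}.$$
The compact set $Z$ belongs to a semialgebraic family determined by the flowsheet and $s$. It remains to prove that $N(\pi_PZ,\delta)\le C\delta^{-\lambda(P)}$.

*Step 2: large projections have small volume.* Let $Q$ be as in Step 1, and suppose that $\mu=\operatorname{vol}(\pi_QZ)>0$. For $y\in\pi_QZ$, let $\xi(y)$ be the lexicographically least point of $Z$ that projects to $y$.

The coordinates of $\xi$ and of $\eta^{-1}R\circ\xi$ are bounded by one in absolute value. They have a bounded number of monotone pieces on every axis-parallel line. Fubini's theorem therefore gives
$$\int_{\pi_QZ}\big(\|D\xi\|+\eta^{-1}\|D(R\circ\xi)\|\big)\le C.$$
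At some interior point where $\xi$ is differentiable, the integrand is at most $C/\mu$. At that point, the $Q$-rows of $U=D\xi$ form the identity. Moreover, $D(R\circ\xi)=J(A)U$, where $A$ collects the gradients of the Taylor polynomials and $\|A\|\le C$.

Since $\mu\le1$, inequality (1) gives $\mu^{\alpha+1}\le C\eta$, that is, $\mu\le C\delta^n$. Because $Z$ lies in the unit cube, the same volume bound holds for every $Q\subseteq P$ with $|Q|>\lambda(P)$.

*Step 3: counting cubes.* Let $Y=\pi_PZ$, and take a grid of mesh $\delta$ in $\mathbb R^P$ with a uniformly random shift. For each closed cell that meets $Y$, choose a face $\Phi$ of least dimension that meets $Y$. The cell itself counts as a face.

The set $Y$ misses the relative boundary of $\Phi$. Hence the relative interior of $\Phi$ contains an entire connected component of $Y\cap\operatorname{aff}\Phi$. This affine hull has the form $\{y:y_Q=z\}$, where $Q\subseteq P$ and $z$ is a grid point lying in $\pi_QZ$. Each such slice of $Y$ has at most $C$ components, and each face belongs to at most $2^n$ cells.

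The expected number of cells meeting $Y$ is therefore at most
$$C\sum_{Q\subseteq P}\delta^{-|Q|}\operatorname{vol}(\pi_QZ),$$
where the term for $Q=\emptyset$ is read as one. Terms with $|Q|\le\lambda(P)$ are at most $\delta^{-\lambda(P)}$. The other terms are at most $C$ by Step 2. ∎

### A.3 Supporting lemmas for the lower bounds

We now show that steady states which can be switched on independently force many evaluations. The testing step is the usual change-of-measure argument for hidden bumps; compare [3].

**Lemma 5 (Switchable steady states).** *Let $0<h\le1/4$ and $v^1,\dots,v^M\in[1/4,3/4]^V$. Suppose that each $I\subseteq\{1,\dots,M\}$ is assigned a network satisfying (A1), with white boxes independent of $I$. Assume that:*

*(a) the design parts of any two $v^i$ are equal or at least $h$ apart;*

*(b) $\rho(v^i)=0$ for $i\in I$, and $\rho(v^i)\ge h$ for $i\notin I$;*

*(c) there are disjoint Borel sets $E_i\subseteq[0,1]^V$ such that inserting $i$ into $I$ changes the vector of node outputs only on $E_i$, and there by at most $Lh$ in Euclidean norm.*

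*Then, with $c>0$ depending only on $L$,*
$$T_s\Big(\frac{h}{8(1+L)},L\Big)\ge cM(1+\sigma^2/h^2).$$
*This bound holds already for instances built on the given networks.*

*Proof.* Put $a=h/(2(1+L))$. Let $\mathcal W$ be the unit cube, and let $\mathcal X$ consist of $0$ and the design parts of the $v^i$. Define the 1-Lipschitz objective
$$\varphi(v)=\min\Big\{a,\ \frac a2+\|x\|,\ \min_i\|v-v^i\|\Big\}.$$
Group the indices $i$ into *blocks* according to their design parts. There are three kinds of design.

- At $x=0$ we have $\varphi\equiv a/2$, so $G_\eta(0)=a/2$ for all $\eta$.
- If the block of $x$ meets $I$, then $G_\eta(x)=0$ for all $\eta$.
- If the block of $x$ misses $I$, then any state $v$ with design $x$ and $\varphi(v)<a$ is within $a$ of some $v^i$. By (a), $i$ lies in the block of $x$. By (b), $\rho(v)\ge h-(1+L)a=h/2$. Hence $G_\eta(x)=a$ for $\eta<h/2$, while $G_\eta(x)\ge0\ge a-\eta$ for $\eta\ge h/2$.

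Thus (A2) holds. Moreover, accuracy $a/4$ requires an exactly optimal design.

Suppose that an algorithm achieves this accuracy with $T$ evaluations. Under the law $\mathbb P$, let $I$ contain one uniformly random index from each block, independently. The unique optimum is then $0$. Since the $E_i$ are disjoint, some block, of size $m$, receives at most $Tm/M$ evaluations in its sets $E_i$ in expectation.

Modify the algorithm so that it aborts just before this count would exceed $16Tm/M$. Let $\mathcal E$ be the event that the modified algorithm returns $0$. Markov's inequality gives
$$\mathbb P(\mathcal E)\ge\tfrac34-\tfrac1{16}=\tfrac{11}{16}.$$

For $i$ in this block, let $\mathbb P_i$ be the law in which $i$ is the chosen index. Let $\mathbb P_\emptyset$ be the law in which no index of this block is chosen. The other blocks remain random as before. Under $\mathbb P_\emptyset$ the design $0$ is not optimal, so $\mathbb P_\emptyset(\mathcal E)\le1/4$. The differences $\Delta_i=\mathbb P_i(\mathcal E)-\mathbb P_\emptyset(\mathcal E)$ therefore average at least $7/16$ over the block.

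Let $n_i$ be the expected number of evaluations in $E_i$ made by the modified algorithm under $\mathbb P_\emptyset$. These numbers average at most $16T/M$. The laws $\mathbb P_i$ and $\mathbb P_\emptyset$ can be coupled until the first evaluation in $E_i$, so $\Delta_i\le n_i$. Averaging gives $T\ge7M/256$.

If $\sigma>0$, the chain rule bounds the relative entropy of the observations under $\mathbb P_\emptyset$ with respect to $\mathbb P_i$ by $L^2h^2n_i/(2\sigma^2)$. Pinsker's and Jensen's inequalities then give
$$(7/16)^2\le\frac{4L^2h^2T}{\sigma^2M}.$$
The two bounds on $T$ prove the lemma. ∎

**Lemma 6 (Separated steady states).** *Suppose that a network satisfies (A1) with constant $L_0$, takes values in $[1/4,3/4]$, and has steady states $v^1,\dots,v^M\in[1/4,3/4]^V$. Suppose that their projections on $P_k$ are pairwise at least $\delta$ apart for some $k\in B$, and that their design parts are equal or at least $\delta$ apart. Then*
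$$T_s(c\delta^s,L)\ge cM(1+\sigma^2\delta^{-2s}),$$
*where $L$ and $c$ depend only on $n$, $s$ and $L_0$.*

*Proof.* Fix a smooth function $\psi$ with values in $[0,1]$, supported in $\{\|z\|<1/2\}$, with $\psi(0)=1$. Let $h=\delta^s/4$. For each $I$, replace $f_k$ by
$$f_k(z)+h\sum_{i\notin I}\psi\big((z-v^i_{P_k})/\delta\big).$$
The bumps have disjoint supports, so by scaling their sum has bounded Hölder norm of order $s$. Lemma 5 applies, with $E_i$ the set of states whose projection on $P_k$ lies in the support of bump $i$. ∎

### A.4 Proofs of the main theorems

*Proof of Theorem 1.* Part (i) follows from Lemmas 1 and 2.

For (ii), choose $k\in B$ and a code $\mathcal C$ over $q$ symbols with $m$ words, all distinct on $P_k$, such that $\log_qm>\kappa'$. After passing to a Cartesian power, we may assume that $m\ge(2q)^{\kappa'}$. To each sequence $(c^1,\dots,c^r)\in\mathcal C^r$, associate the state
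$$v_p=\frac14+\sum_{t=1}^rc^t_p\,(2q)^{-t}\in[1/4,3/4],\qquad p\in V.$$
If two digit strings first differ at position $t$, their values differ by at least $\frac12(2q)^{-t}$ and at most $q(2q)^{-t}$.

Suppose that two of these states first differ at node $j$ in position $t$. By the code property, some parent of $j$ differs in position $t$, and so first differs no later. Therefore
$$|v_j-v'_j|\le2q\,\|v_{P_j}-v'_{P_j}\|.$$
Extend the map $v_{P_j}\mapsto v_j$ to the cube by McShane's theorem, and clip it to $[1/4,3/4]$. This gives a $2q$-Lipschitz network for which all $m^r$ states are steady.

Lemma 6 applies with $\delta=\frac12(2q)^{-r}$ and $M=m^r\ge(2\delta)^{-\kappa'}$, and its constants do not depend on $r$. This proves (ii) along a geometric sequence of accuracies. Since $T_1$ is nonincreasing in $\varepsilon$, the bound extends to all small $\varepsilon$. ∎

*Proof of Theorem 2.* The three upper bounds follow by combining Lemma 1 with Lemmas 2, 3 and 4. For Lemma 2 we use $S_{\delta^s}\subseteq S_\delta$.

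For the lower bound, choose $k\in B$ and a linear code $\mathcal U$ of dimension $\lambda$ on which $\pi_{P_k}$ is injective. For each node $j$ there is a linear form $a_j$ with $u_j=a_j(u_{P_j})$ on $\mathcal U$. Let $\chi:\mathbb R\to[-1/4,1/4]$ be smooth and equal to the identity on $[-1/8,1/8]$. Set
$$f_j(z)=\tfrac12+\chi\big(a_j(z-\tfrac12\mathbf 1)\big).$$
Every point $\frac12\mathbf 1+u$ with $u\in\mathcal U$ and $\|u\|\le1/8$ is a steady state.

Extend a basis of $\mathcal U\cap\{x=0\}$ to a basis of $\mathcal U$, and scale the lattice it generates by $C\delta$. For large enough $C$, distinct lattice points are at least $\delta$ apart on $P_k$. Their design parts are equal or at least $\delta$ apart, because the added basis vectors have linearly independent design parts. At least $c\delta^{-\lambda}$ lattice points have norm at most $1/8$. Lemma 6 now gives $d_s\ge\lambda$. ∎

## Appendix B. Networks with a Unique Steady State

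Digit-by-digit coding is nonexpansive when digit strings are viewed as leaves of a tree. An arbitrarily weak pull toward a chosen leaf then turns it into a contraction. The shared parameter $\omega$ will supply this pull, and each pair of variables will hold a point of the tree.

### B.1 Supporting facts about trees

Fix $q\ge2$ and let $\gamma=1/(3\lceil\sqrt q\rceil)$. Let $(\mathcal T,d)$ be the complete $q$-ary rooted tree of depth $r$, whose edges at level $j$ are intervals of length $\gamma^j$.

**Lemma 7 (Planar embedding).** *There is $C_q\ge1$, independent of $r$, such that $\mathcal T$ embeds in $[1/4,3/4]^2$ with*
$$C_q^{-1}d(t,t')\le\|t-t'\|\le C_q\,d(t,t').$$

*Proof.* In this proof, constants depend only on $q$. Divide $D=[1/4,3/4]^2$ into $\lceil\sqrt q\rceil^2$ equal squares. Shrink $q$ of them by a factor of three about their centers, obtaining $D_1,\dots,D_q$. Let $\Theta_a:D\to D_a$ be the homothety of ratio $\gamma$, and let $o$ be the midpoint of the bottom side of $D$.

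Through the corridors between the small squares, draw simple polygonal arcs $\Gamma_a\subset D$ from $o$ to $\Theta_a(o)$. Choose them to meet one another only at $o$, and to meet the small squares only at their final endpoints. Define
$$\mathcal T_0=\{o\},\qquad\mathcal T_r=\bigcup_a\big(\Gamma_a\cup\Theta_a(\mathcal T_{r-1})\big).$$
Parametrizing each edge proportionally to arclength identifies $\mathcal T_r$ with $\mathcal T$, and makes $d$ comparable to path length in $\mathcal T_r$. This proves the upper inequality.

For the lower inequality, first note that $d(t,o)\le C\|t-o\|$. On the arcs $\Gamma_a$, this holds because they are simple and polygonal. In the squares $D_a$, it holds because they avoid $o$ and the diameter of the tree is bounded.

Now take $t\ne t'$. By rescaling, assume that they do not lie in the same $D_a$. The set $\Pi=\bigcup_a(\Gamma_a\cup D_a)$ is a fixed connected polyhedron, so it contains a path from $t$ to $t'$ of length at most $C\|t-t'\|$. This path contains the part of the tree geodesic that lies in the arcs $\Gamma_a$, which bounds the length of that part.

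If $t\in D_a$, the path also passes through $\Theta_a(o)$. The first observation, rescaled, then gives
$$d(t,\Theta_a(o))\le C\|t-\Theta_a(o)\|\le C\|t-t'\|.$$
The same applies to $t'$. Adding the parts of the geodesic proves the claim. ∎

We need three further properties of $\mathcal T$.

**(T1) Extension.** A Lipschitz map into $\mathcal T$ from a subset of any metric space extends to the whole space with the same constant [18, 19].

**(T2) Convexity.** Let $[t,u]_\theta$ be the point a fraction $\theta$ of the way from $t$ to $u$. By [20, Proposition II.2.2],
$$d([t,u]_\theta,[t',u']_\theta)\le(1-\theta)d(t,t')+\theta d(u,u').$$

**(T3) Lifting.** The *height* of a point is its distance to a leaf below it. For $0\le\beta\le\gamma^r$, let $\operatorname{lift}(t,\beta)$ be the ancestor of $t$ at height $\max\{\operatorname{height}(t),\beta\}$. Then
$$d\big(\operatorname{lift}(t,\beta),\operatorname{lift}(t',\beta')\big)\le\max\{d(t,t'),|\beta-\beta'|\}.$$
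Indeed, if one lifted point is an ancestor of the other, their distance is the difference of their heights, and height is 1-Lipschitz. Otherwise, both lie on the geodesic from $t$ to $t'$.

### B.2 Proof of Theorem 3

*Capacity.* In a code for $\mathcal F^+$ over $q$ symbols, the words with a given symbol at $\omega$ form a code for $\mathcal F$ over $q^2$ symbols. Hence $\kappa(\mathcal F^+)\le2\kappa(\mathcal F)+1$. Two independent copies of a code for $\mathcal F$, together with a free symbol at $\omega$, give the reverse inequality.

The upper bound of Theorem 1 holds on any subclass, so it remains to prove the lower bound. Below, $V$, $K$ and $P_j$ refer to $\mathcal F$, and products of trees carry the maximum metric.

*A nonexpansive network.* Choose $k\in B$ and a code $\mathcal C$ for $\mathcal F$ over $q$ symbols with $m$ words, all distinct on $P_k$. Let $\delta=\gamma^r$. Each sequence $i\in\mathcal C^r$ assigns a digit string, and hence a leaf $t^i_p$, to every $p\in V$. Distinct leaves are at least $2\delta$ apart.

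The distance between two leaves is a decreasing function of the first position at which their strings differ. By the code property, the map $t^i_{P_j}\mapsto t^i_j$ is therefore well defined and 1-Lipschitz. Use (T1) to extend it to a 1-Lipschitz map $g_j:\mathcal T^{P_j}\to\mathcal T$.

*Selecting one steady state.* For $i\in\mathcal C^r$ and $1\le l\le\lfloor1/(4\delta)\rfloor$, choose distinct numbers $\omega_{il}\in[1/4,3/4]$ such that $|\omega_{il}-\omega_{il'}|\ge\delta$ whenever $l\ne l'$. By (T1), there are Lipschitz maps $c_j:[0,1]\to\mathcal T$ with $c_j(\omega_{il})=t^i_j$. Choose $\theta\in(0,1/2]$ so that $\theta\operatorname{Lip}(c_j)\le1$ for all $j$, and put
$$F_j(z,\omega)=[g_j(z),c_j(\omega)]_\theta.$$
Then $F_j(t^i_{P_j},\omega_{il})=t^i_j$, and (T2) gives
$$d\big(F_j(z,\omega),F_j(z',\omega')\big)\le(1-\theta)\,d(z,z')+|\omega-\omega'|. \tag{2}$$

*Switches.* The points $(t^i_{P_k},\omega_{il})$ are pairwise at least $\delta$ apart, so the open balls of radius $\delta/2$ around them are disjoint. For a set $I$ of pairs $(i,l)$, define
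$$\beta_I(z,\omega)=\frac12\max_{(i,l)\notin I}\Big(\frac\delta2-\max\{d(z,t^i_{P_k}),|\omega-\omega_{il}|\}\Big)_+,$$
where an empty maximum is zero. Replace $F_k$ by $\operatorname{lift}(F_k,\beta_I)$. Since $\beta_I$ is $\frac12$-Lipschitz and $\theta\le\frac12$, property (T3) shows that (2) still holds.

*The real network.* Identify $\mathcal T$ with its image under Lemma 7. By (T1), the identity of $\mathcal T$ extends to a $C_q$-Lipschitz map $R:[0,1]^2\to(\mathcal T,d)$. Let node pair $j$ of $\mathcal F^+$ output the two coordinates of
$$F_j\big((R(v_p))_{p\in P_j},\,\omega\big).$$
By (2), these node functions are $L$-Lipschitz with $L=2C_q^2$, independently of $r$ and $I$.

Fix any values of the inputs. One substitution step maps the node variables into $\mathcal T^K$. On that complete space, (2) makes substitution a contraction. The steady state is therefore unique and attracts every starting point.

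*The lower bound.* We apply Lemma 5 to the states $(t^i,\omega_{il})$ with $h=\delta/(4C_q)$.

- Condition (a) holds because distinct leaves are at least $2\delta/C_q$ apart in the plane.
- For (b), the state is steady if $(i,l)\in I$. Otherwise the output of pair $k$ is lifted by $\delta/4$, so the residual is at least $h$.
- For (c), take the preimages of the disjoint balls under $v\mapsto((R(v_p))_{p\in P_k},\omega)$. By (T3), a switch moves the output by at most $\delta/4$ in the tree, and hence by at most $\sqrt2\,C_q\delta/4\le Lh$ in Euclidean norm.

The number of states is
$$M=m^r\lfloor1/(4\delta)\rfloor\ge\tfrac18\,\delta^{-1-\log m/\log(1/\gamma)}.$$
Since $1/\gamma\le6\sqrt q$, Cartesian powers of nearly optimal codes bring this exponent arbitrarily close to $1+2\kappa(\mathcal F)$. Fix such a code and let $r$ vary. Lemma 5 and monotonicity in $\varepsilon$ complete the proof. ∎

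## Appendix C. Proofs of the Corollaries

*Proof of Corollary 1.* Theorems 1 and 2 give $\lambda\le d_s\le\kappa$ for all $s\ge1$. It suffices to prove that $\nu(P)\le\lambda(P)$ and $\kappa(P)\le\tau(P)$.

Every node in a feed has a parent in the same feed. The indicator vectors of disjoint feeds therefore span a linear code. Their projections on $P$ are nonzero and have disjoint supports, so $\nu(P)\le\lambda(P)$.

Next, let $Z$ meet every feed of $P$. Let $D$ be the set of variables that have a path to $P$ avoiding $Z$. Then $D$ contains no input and no cycle, and $D\cup Z$ contains both $P$ and all parents of members of $D$. Proceeding in topological order, we see that the symbols of a codeword on $Z$ determine its symbols on $P$. Hence $\kappa(P)\le|Z|$.

On an acyclic graph, the feeds are the paths from the inputs to $P$, and Menger's theorem gives $\nu(P)=\tau(P)$. ∎

*Proof of Corollary 2.* In index coding on a loopless directed graph with $p$ vertices, each vertex wants its own $r$-bit message and knows the messages of its out-neighbors. Let $M_r$ be the least size of a broadcast alphabet that allows zero-error decoding, and let $\beta=\inf_rr^{-1}\log_2M_r$. Chen [14, Theorem 9] proved that deciding whether $\beta<t$, given the graph and a positive integer $t$, is r.e.-complete and hence undecidable.

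Build a flowsheet $\mathcal F$ with one white box per vertex, whose parents are the out-neighbors of that vertex. Add a black box that reads all $p$ white boxes, and a design variable that no node reads. Then $\kappa(\mathcal F)=p-\beta$. This duality is known [9, 21], and we recall its proof.

A broadcast allows decoding exactly when each of its fibers is a code on the $p$ white boxes. Taking the largest fiber gives $\kappa(\mathcal F)\ge p-\beta$.

Conversely, take such a code with $m$ words over $q$ symbols. Embed its $j$th power in $(\mathbb Z_2^r)^p$, where $r=\lceil j\log_2q\rceil$. Translates of a code are codes. By a union bound, some collection of $\lceil rp\,2^{rp}/m^j\rceil$ translates covers the space. Broadcasting the index of a translate that contains the messages, and letting $j\to\infty$, gives $\beta\le p-\log_qm$.

By Theorem 1, $\beta<t$ holds exactly when $d_1(\mathcal F)>p-t$. By Theorem 3, it also holds exactly when the effective dimension of $\mathcal F^+$ over the networks admitted there exceeds $2(p-t)+1$. Both questions are therefore undecidable. ∎
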